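\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\sc On capacity as the effective sample size for spatial processes under single-site mixing conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider stationary random fields on $\Z^d$ whose maximal correlation between one site and any $\tau$ sites at distance at least $m$ is at most $r(m)$. The sequence $r$ is known and may decrease to zero arbitrarily slowly. We show that the effective sample size of an arbitrary finite region is its capacity for the kernel $\max(r^2,r/\sqrt{\tau})$. Precisely, consider a continuous affine functional of the marginal law on a convex model which is compact in total variation. Its minimax quadratic risk is comparable to that for an independent sample whose size is this capacity. The constants depend only on $d$ and $\tau$ when $\tau$ is finite; a logarithmic gap remains when $\tau=\infty$. For twice differentiable densities, we also determine the order of the minimax risk on every region under prescribed bounds on the pairwise $\rho$- and $\alpha$-mixing coefficients and on the joint densities. It is attained by a frequency polygon weighted by an equilibrium measure. Under the sole constraint $\rho_{1,1}\leq r$, the unweighted polygon has the optimal pointwise rate on all regions if and only if $\sum m^{d-1}r(m)<\infty$.

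\medskip\noindent
{\em AMS Subject Classifications}: 62G07, 62C20, 60G60, 31C20.\\
{\em Key words and phrases:} Random fields, mixing, frequency polygon, minimax risk, capacity, effective sample size, coalescent.
\end{abstract}

\section{Introduction and notations}

The frequency polygon interpolates a histogram linearly between the centres of its bins. Scott \cite{Scott} showed that, with $n$ independent observations, it estimates a smooth density with squared error of order $n^{-4/5}$. Dependent data were treated by Carbon, Garel and Tran \cite{CGT} for time series and by Carbon, Francq and Tran \cite{CFT} for random fields observed on rectangles. El Machkouri \cite{EM} then removed all restrictions on the shape of the sampling region $\Lambda\subset\Z^d$. Under local assumptions on the laws of pairs, he proved that the polygon has the same asymptotic variance as with $|\Lambda|$ independent observations as soon as
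\begin{equation}\label{series}
\sum_{m\geq1}m^{d-1}\rho_{1,1}(m)<\infty\qquad\textrm{or}\qquad\sum_{m\geq1}m^{2d-1}\alpha_{1,1}(m)<\infty.
\end{equation}
His central limit theorem assumes the same conditions for $\rho_{1,\infty}$ or $\alpha_{1,\infty}$. In these results the region enters only through its cardinality. This raises a more general question: given any region and any mixing rate, how many independent observations are the data worth, and how should they be used?

We answer this question for the coefficients $\rho_{1,\tau}$ of \cite{EM}, up to constants when $\tau$ is finite and up to a logarithm when $\tau=\infty$. The answer is a capacity of $\Lambda$, in the sense of potential theory. In one direction, averages against the equilibrium measure of $\Lambda$ have a variance of the order of that for an independent sample of this size. In the other direction, we construct a stationary field, with any prescribed marginal law and mixing bound, whose restriction to \emph{every} region is a function of at most about that many independent observations, on average (Theorem \ref{T1}). This identifies the minimax risk for affine functionals on compact convex models (Theorem \ref{T2}). The same construction gives the minimax risk in density estimation on every region under pairwise constraints of the kind used in \cite{EM} (Theorem \ref{T3}). It also shows that, for the classes defined by $\rho_{1,1}$, the first condition in \eqref{series} is exactly the one under which the shape of the region can be ignored (Corollary \ref{C1}).

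Several earlier works are related. For estimating a mean with a given correlation matrix $\Sigma$, optimal weights and the effective sample size $\ind^{\top}\Sigma^{-1}\ind$ are classical (see \cite{Aden}, \cite{VO}). Giving less weight to clustered sites when drawing a histogram is common in geostatistics, following Journel \cite{Jou}. Rates for particular estimators under slowly decaying dependence in time were obtained by Hall and Hart \cite{HH}, Johannes and Subba Rao \cite{JS} and Deb and Mukherjee \cite{DM}, among others. The closest lower bound that we know is due to Young \cite{You}. It concerns learning from a square image with one correlation range, and it uses independent blocks on a randomly shifted grid. We are not aware of matching bounds for arbitrary regions and arbitrary mixing rates, where all spatial scales have to be handled at once.

Our construction runs a Wright--Fisher coalescent \cite{King} up a random dyadic tree and gives independent values to its blocks, as in the divide and colour models of \cite{ST}. The capacity estimate for the number of blocks is modelled on Lyons' theorem for percolation on trees \cite{Lyons}, and the comparison between tree energy and spatial energy follows Pemantle and Peres \cite{PP}. The variance bound uses Maurey's sampling argument \cite{Pis}. The passage from Theorem \ref{T1} to Theorem \ref{T2} rests on the duality between linear estimators and two-point bounds, due to Donoho and Liu \cite{DL}, Juditsky and Nemirovski \cite{JN} and, in the form used here, Polyanskiy and Wu \cite{PW}.

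\medskip
All random fields $(X_i)_{i\in\Z^d}$ below are real and strictly stationary, and $|i|=\max_k|i_k|$. A \emph{region} is a finite nonempty subset of $\Z^d$. For two $\sigma$-algebras, $\rho(\mathcal U,\mathcal V)$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathcal U$ and $\mathcal V$, and $\alpha(\mathcal U,\mathcal V)$ is the supremum of $|\P(U\cap V)-\P(U)\P(V)|$ over $U\in\mathcal U$, $V\in\mathcal V$. For $m\geq1$ and $\tau\in\N^*\cup\{\infty\}$, put
$$
\rho_{1,\tau}(m)=\sup\Big\{\rho\big(\sigma(X_0),\sigma(X_j;\,j\in B)\big):\ |B|\leq\tau,\ \min_{j\in B}|j|\geq m\Big\},
$$
and define $\alpha_{1,\tau}(m)$ in the same way.

A \emph{profile} is a nonincreasing sequence $(q(m))_{m\geq0}$ with $q(0)=1$ and limit $0$. The \emph{energy} of a finitely supported $w:\Z^d\to[0,\infty)$ and the \emph{capacity} of a region are
$$
\En_q(w)=\sum_{i,j}w_iw_j\,q(|i-j|),\qquad\Cp_q(\Lambda)=\Big(\min_w\En_q(w)\Big)^{-1},
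$$
where the minimum is over probability vectors on $\Lambda$. Any minimizer is called an \emph{equilibrium measure}. We always have $1\leq\Cp_q(\Lambda)\leq|\Lambda|$. We write $w(B)=\sum_{i\in B}w_i$.

If $\Pi$ is a random partition of $\Z^d$, then $i\sim j$ means that $i$ and $j$ are in the same block, and $N_\Lambda$ is the number of blocks which meet $\Lambda$. The \emph{$\mu$-colouring} of $\Pi$ is obtained by giving the blocks independent values with law $\mu$, conditionally on $\Pi$, and assigning to each site the value of its block. It has marginal law $\mu$, and it is stationary if the law of $\Pi$ is translation invariant.

Finally, let $b>0$, $I_k=[(k-1)b,kb)$, and let $w$ be a probability vector on $\Lambda$. The \emph{weighted frequency polygon} $f_{w,b}$ is the linear interpolant of the points
$$
\big((k-\tfrac12)b,\,H_k\big),\qquad H_k=\frac1b\sum_{i\in\Lambda}w_i\ind_{I_k}(X_i),\qquad k\in\Z.
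$$
The usual polygon corresponds to the uniform weights $u_\Lambda$.

\section{Main results}

From now on $\kappa$ denotes positive constants which depend only on $d$, and $x\asymp y$ means $y/\kappa\leq x\leq\kappa y$. Fix a profile $r$ and $\tau\in\N^*\cup\{\infty\}$. The first two theorems concern the fields satisfying the following assumption.
\begin{itemize}
\item[\textbf{(M)}] $\rho_{1,\tau}(m)\leq r(m)$ for all $m\geq1$.
\end{itemize}
Put
$$
r_\tau=\max\Big(r^2,\frac r{\sqrt\tau}\Big),\qquad n_\Lambda=\big\lceil\Cp_{r_\tau}(\Lambda)\big\rceil,\qquad\ell_\Lambda=\log\big(2\min(\tau,n_\Lambda)\big).
$$
Thus $r_1=r$ and $r_\infty=r^2$, and $\ell_\Lambda$ is bounded when $\tau$ is finite.

\begin{Th}\label{T1}
\begin{itemize}
\item[$i)$] Let $\Lambda$ be a region and let $w$ be an equilibrium measure of $\Lambda$ for $r_\tau$. For every field satisfying {\bf(M)} and every $g$ with $\E g(X_0)^2<\infty$,
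$$
\V\Big(\sum_{i\in\Lambda}w_ig(X_i)\Big)\leq\kappa\,\ell_\Lambda\,\frac{\V(g(X_0))}{n_\Lambda}.
$$
\item[$ii)$] There is a random partition of $\Z^d$ with translation invariant law, depending only on $r$ and $\tau$, all of whose colourings satisfy {\bf(M)} and such that
$$
\E N_\Lambda\leq2\cdot5^{d+1}\,n_\Lambda\qquad\textrm{for every region }\Lambda.
$$
\end{itemize}
\end{Th}

\noindent\textbf{Remark 1}. Part $ii)$ gives a lower bound in every decision problem about the marginal law. Put $n'=4\cdot5^{d+1}n_\Lambda$. The event $\{N_\Lambda\leq n'\}$ has probability at least $1/2$. Conditionally on it, the data can be simulated from $n'$ independent observations without knowing their law. Hence, for any model and any nonnegative loss, the minimax risk under \textbf{(M)} is at least half of the minimax risk for $n'$ independent observations, randomized rules being allowed.

\medskip
Let $\M$ be a set of laws on $\R$ and let $T:\M\to\R$. Define
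$$
R(\Lambda)=\inf_{\widehat T}\ \sup\ \E\big(\widehat T-T(\mu)\big)^2,
$$
where $\widehat T$ is any estimator based on $(X_i)_{i\in\Lambda}$ and the supremum is over the fields satisfying \textbf{(M)} with marginal law $\mu\in\M$. Let $R^{\rm iid}(n)$ be the minimax risk of the same problem for $n$ independent observations.

\begin{Th}\label{T2}
Assume that $\M$ is nonempty, convex and compact in total variation, and that $T$ is affine and continuous. Then, for every region $\Lambda$,
$$
\kappa^{-1}R^{\rm iid}(n_\Lambda)\leq R(\Lambda)\leq\kappa\,\ell_\Lambda\,R^{\rm iid}(n_\Lambda).
$$
\end{Th}

The constants do not depend on the region, the mixing rate, the model or the functional. The theorem applies, for example, to the value of a density or of a derivative over a H\"older ball of higher order on a compact interval, and to the corresponding identifiable deconvolution problems.

Colourings have ties, which are usually excluded in density estimation. The next result takes this into account. Let $r$ and $a$ now be nonincreasing sequences in $[0,1]$, at least one of which tends to zero, and let $1\leq A\leq\infty$.
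\begin{itemize}
\item[\textbf{(D1)}] $X_0$ has a density $f\in C^2(\R)$ with $\|f\|_\infty\leq1$ and $\|f''\|_\infty\leq1$.
\item[\textbf{(D2)}] $\rho_{1,1}(m)\leq r(m)$ and $\alpha_{1,1}(m)\leq a(m)$ for all $m\geq1$.
\item[\textbf{(D3)}] For $j\neq0$, $(X_0,X_j)$ has a density bounded by $A$ (no condition if $A=\infty$).
\end{itemize}
Let $R_x(\Lambda)$ and $\overline R(\Lambda)$ be the minimax risks over these fields for the losses $(\widehat f(x)-f(x))^2$ and $\int_0^1(\widehat f-f)^2$. For $0<b\leq1$, define two profiles by
$$
q_b(m)=\min\Big(r(m),\frac{a(m)}b,Ab\Big),\qquad\overline q_b(m)=\min\big(r(m),a(m),Ab\big),\qquad m\geq1.
$$

\begin{Th}\label{T3}
For every region $\Lambda$, the equation $b^5\Cp_{q_b}(\Lambda)=1$ has a unique solution $b\in(0,1]$, and
$$
R_x(\Lambda)\asymp b^4\qquad\textrm{for every }x\in\R.
$$
This order is attained by $f_{w,b}$, where $w$ is an equilibrium measure of $\Lambda$ for $q_b$. The same statements hold for $\overline R(\Lambda)$ with $\overline q_b$ in place of $q_b$.
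\end{Th}

\begin{Cor}\label{C1}
Let $r$ be a profile, $a\equiv1$ and $A=\infty$. Then
$$
R_x(\Lambda)\asymp\overline R(\Lambda)\asymp\Cp_r(\Lambda)^{-4/5},
$$
whereas the maximal risk at $x$ of the unweighted polygon, minimized over deterministic bin widths, is of order $\En_r(u_\Lambda)^{4/5}$. The following are equivalent:
\begin{itemize}
\item[$i)$] $\sum_{m\geq1}m^{d-1}r(m)<\infty$;
\item[$ii)$] $\sup_\Lambda|\Lambda|^{4/5}R_x(\Lambda)<\infty$;
\item[$iii)$] with a suitable bin width, the unweighted polygon attains $R_x(\Lambda)$ up to a factor which does not depend on $\Lambda$.
\end{itemize}
\end{Cor}

\noindent\textbf{Remark 2}. Take $r(m)=(1+m)^{-\theta}$ with $0<\theta<d$ in Corollary \ref{C1}. By \eqref{cube} below, a cube of side $L$ has capacity of order $L^\theta$, so the minimax risk is of order $L^{-4\theta/5}$. If $\theta<d-1$, a single face of the cube already gives this rate. If $L^d$ widely scattered sites are added to the cube, the minimax rate becomes $L^{-4d/5}$, but the unweighted polygon still cannot do better than $L^{-4\theta/5}$.

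\medskip
\noindent\textbf{Remark 3}. Even when $A=\infty$, each field used for the lower bound of Theorem \ref{T3} has joint densities bounded uniformly in $j$. It therefore satisfies the local assumptions (A3) and (B3) of \cite{EM}.

\medskip
\noindent\textbf{Remark 4}. Our lower bounds concern classes defined by single-site coefficients. They do not cover the smaller classes obtained by bounding the dependence between two infinite sets, such as the past and the future of a time series. The weights use the prescribed mixing bounds, and we do not address adaptation to them. For $\tau=\infty$ we do not close the logarithmic gap in Theorem \ref{T2}.

\section{Proofs}

We begin with the two lemmas behind Theorem \ref{T1}.

\begin{lemma}\label{L1}
Let $\tau$ be finite and assume {\bf(M)}. If $Y_i=g(X_i)$ has mean $0$ and variance $1$, then for every finitely supported $v\geq0$,
$$
\Big\|\sum_iv_iY_i\Big\|_2^2\leq\kappa\log(2\tau)\,\En_{r_\tau}(v).
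$$
\end{lemma}

\noindent{\em Proof of Lemma \ref{L1}}. Write $\En=\En_{r_\tau}$ and $S_B=\sum_{j\in B}v_jY_j$. We first show that, if $B$ is at distance at least $m\geq1$ from $i$, then
\begin{equation}\label{maurey}
\E(Y_iS_B)\leq r(m)\big(\|S_B\|_2+\tau^{-1/2}v(B)\big).
\end{equation}
We may assume $v(B)>0$. Draw $j_1,\dots,j_\tau$ in $B$ independently of each other and of the field, with probabilities $v_j/v(B)$, and put $S^*=\tau^{-1}v(B)\sum_sY_{j_s}$. For fixed values of the indices, \textbf{(M)} gives $\E(Y_iS^*)\leq r(m)\|S^*\|_2$. Averaging over the indices turns $S^*$ into $S_B$ and $\|S^*\|_2^2$ into $(1-\tau^{-1})\|S_B\|_2^2+\tau^{-1}v(B)^2$. Jensen's inequality now yields \eqref{maurey}.

Fix a region $\Lambda$, and let $M$ be the supremum of $\|S_\Lambda\|_2^2$ over the $v\geq0$ supported in $\Lambda$ with $\En(v)=1$. Since $\En(v)\geq\sum v_i^2$, we have $M\leq|\Lambda|<\infty$. Take such a $v$, and for $l\geq1$ put
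$$
B_{l,i}=\{j\neq i:\ 2^{-l}<r(|i-j|)\leq2^{1-l}\},\qquad e_l=\sum_{i,j}v_iv_j\ind_{\{r(|i-j|)>2^{-l}\}}.
$$
Pairs with $r(|i-j|)=0$ are uncorrelated. Hence, by \eqref{maurey} and the inequality $r/\sqrt\tau\leq r_\tau$,
\begin{align}
\|S_\Lambda\|_2^2&\leq\sum_iv_i^2+\sum_{l\geq1}2^{1-l}\sum_iv_i\big(\|S_{B_{l,i}}\|_2+\tau^{-1/2}v(B_{l,i})\big)\nonumber\\
&\leq3+\sum_{l\geq1}2^{1-l}\sum_iv_i\|S_{B_{l,i}}\|_2.\label{step}
\end{align}
Let $m_l$ be the largest $m\geq0$ with $r(m)>2^{-l}$. Tile $\Z^d$ by cubes $Q$ of side $m_l+1$, and let $Q^*$ be the union of $Q$ and its $3^d-1$ neighbours. If $i\in Q$, then $B_{l,i}\subset Q^*$, so that
$$
\|S_{B_{l,i}}\|_2^2\leq M\En(v\ind_{B_{l,i}})\leq M\En(v\ind_{Q^*}).
$$
Moreover $\sum_Q\En(v\ind_{Q^*})\leq3^d$ and $\sum_Qv(Q)^2\leq e_l$. The Cauchy--Schwarz inequality gives
$$
\sum_iv_i\|S_{B_{l,i}}\|_2\leq(3^dMe_l)^{1/2}.
$$
Put $h_l=\max(4^{-l},2^{-l}\tau^{-1/2})$. Since $h_{l+1}\leq h_l/2$, the sum of the $h_l$ with $2^{-l}<r(m)$ is at most $2r_\tau(m)$. Thus $\sum_lh_le_l\leq2$, and
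$$
\Big(\sum_l2^{-l}\sqrt{e_l}\Big)^2\leq2\sum_l\frac{4^{-l}}{h_l}=2\sum_l\min(1,2^{-l}\sqrt\tau)\leq\kappa\log(2\tau).
$$
Taking the supremum over $v$ in \eqref{step}, we get $M\leq3+\kappa\sqrt{M\log(2\tau)}$. As $M$ is finite, $M\leq\kappa\log(2\tau)$.\fin

\begin{lemma}\label{L2}
For every profile $q$ there is a random partition $\Pi$ of $\Z^d$ with translation invariant law and the following properties.
\begin{itemize}
\item[$a)$] $\P(i\sim j)\leq q(|i-j|)$ for all $i,j$, and $\sum_{i,j}w_iw_j\P(i\sim j)\geq5^{-d-1}\En_q(w)$ for every finitely supported $w\geq0$.
\item[$b)$] $\E N_\Lambda\leq5^{d+1}\Cp_q(\Lambda)$ for every region $\Lambda$.
\item[$c)$] Every colouring of $\Pi$ satisfies, for $m\geq1$ and finite $\tau$,
$$
\rho_{1,1}(m)\leq q(m),\qquad\rho_{1,\infty}(m)^2\leq q(m),\qquad\rho_{1,\tau}(m)^2\leq2\tau q(m)^2.
$$
\end{itemize}
\end{lemma}

\noindent{\em Proof of Lemma \ref{L2}}. \emph{Construction.} Let $\eta_0,\eta_1,\dots$ be independent and uniform on $\{0,1\}^d$. For $k\geq0$, let $\D_k$ be the tiling of $\Z^d$ by the cubes
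$$
\sum_{l<k}2^l\eta_l+2^kz+\{0,\dots,2^k-1\}^d,\qquad z\in\Z^d.
$$
These tilings are nested, and the law of $\D=(\D_k)_{k\geq0}$ is translation invariant. Let $k(i,j)$ be the first level at which $i$ and $j$ share a cube. We have $2^{k(i,j)}>|i-j|$, and $k(i,j)$ is almost surely finite because $\P(k(i,j)>k)\leq d|i-j|2^{-k}$.

Put $\gamma_k=q(2^k-1)$ and $t_k=\gamma_k-\gamma_{k+1}$, so that $\gamma_k=\sum_{l\geq k}t_l$. For $k\geq1$, a \emph{mark of level $k$} is a uniform variable on $\{1,\dots,\lceil1/t_k\rceil\}$ if $t_k>0$, and on $[0,1]$ if $t_k=0$. Two independent marks of level $k$ agree with a probability $s_k$ satisfying $t_k/2\leq s_k\leq t_k$.

Let $\Pi_0$ be the partition into singletons. To pass from $\Pi_{k-1}$ to $\Pi_k$, give the blocks of $\Pi_{k-1}$ new independent marks of level $k$, and merge the blocks which lie in the same cube of $\D_k$ and have the same mark. Each block of $\Pi_k$ is contained in a cube of $\D_k$. Declare $i\sim j$ if $i$ and $j$ share a block of some $\Pi_k$. This defines $\Pi$, and its law is translation invariant.

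\medskip
\emph{Property $a)$.} For $i\neq j$,
$$
\P(i\sim j\mid\D)=1-\prod_{l\geq k(i,j)}(1-s_l)\leq\gamma_{k(i,j)}\leq q(|i-j|).
$$
For $0\leq k\leq\infty$ define $K_k(i,i)=1$ and, for $i\neq j$,
$$
K_k(i,j)=1-\prod_{l=k(i,j)}^{k}\Big(1-\frac{s_l}2\Big),
$$
an empty product being equal to $1$. Since $1-e^{-t/4}\geq t/5$ on $[0,1]$, we have
$$
\P(i\sim j\mid\D)\geq K_\infty(i,j)\geq\gamma_{k(i,j)}/5.
$$
By monotonicity, $q(m)\leq\sum_{k\geq0}t_k\ind_{\{m<2^{k+1}\}}$. The sites within distance $2^{k+1}$ of a cube of $\D_k$ lie in $5^d$ cubes of $\D_k$. Using $2w(Q)w(Q')\leq w(Q)^2+w(Q')^2$, we obtain
\begin{equation}\label{tree}
\En_q(w)\leq5^d\sum_{k\geq0}t_k\sum_{Q\in\D_k}w(Q)^2=5^d\sum_{i,j}w_iw_j\gamma_{k(i,j)}\leq5^{d+1}\sum_{i,j}w_iw_jK_\infty(i,j).
\end{equation}
Almost surely this holds for all finitely supported $w\geq0$ simultaneously. Taking expectations proves $a)$.

\medskip
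\emph{Property $b)$.} We work conditionally on $\D$. Let $y\geq1$ blocks receive marks of level $k$, and put $\beta=1-s_k$. The expected number of distinct marks is $\phi=\sum_{l=0}^{y-1}\beta^l$, and $s_k\phi=1-\beta^y$. Since $\beta^l+\beta^{y-l}\leq1+\beta^y$,
$$
\phi\leq1+\frac{y-1}2(1+\beta^y)=y-\frac{y-1}2s_k\phi,
$$
that is,
\begin{equation}\label{occ}
\phi\leq\frac y{1+s_k(y-1)/2}.
\end{equation}
For a cube $Q\in\D_k$ meeting $\Lambda$, let $c(Q)$ be the expected number of blocks of $\Pi_k$ which meet $\Lambda\cap Q$. For $k\geq1$, put $\Sigma_Q=\sum_{Q'}c(Q')$, where $Q'$ ranges over the cubes of $\D_{k-1}$ which are contained in $Q$ and meet $\Lambda$. The right side of \eqref{occ} is concave in $y$, so Jensen's inequality gives
\begin{equation}\label{rec}
\frac1{c(Q)}\geq\frac{s_k}2+\Big(1-\frac{s_k}2\Big)\frac1{\Sigma_Q}.
\end{equation}
Define probability vectors on $\Lambda\cap Q$ by $w^{\{i\}}=\ind_{\{i\}}$ and $w^Q=\sum_{Q'}c(Q')w^{Q'}/\Sigma_Q$. We claim that
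\begin{equation}\label{ind}
\sum_{i,j}w^Q_iw^Q_jK_k(i,j)\leq\frac1{c(Q)},\qquad Q\in\D_k.
\end{equation}
For $k=0$ both sides equal $1$. On $Q\times Q$ we have $K_k=s_k/2+(1-s_k/2)K_{k-1}$, and $K_{k-1}$ vanishes between different cubes $Q'$. By induction, the left side of \eqref{ind} is at most
$$
\frac{s_k}2+\Big(1-\frac{s_k}2\Big)\sum_{Q'}\frac{c(Q')^2}{\Sigma_Q^2}\,\frac1{c(Q')},
$$
which is the right side of \eqref{rec}. This proves the claim.

For all large $k$, the region $\Lambda$ lies in one cube $Q_k\in\D_k$, the vector $w=w^{Q_k}$ does not depend on $k$, and $\E(N_\Lambda\mid\D)\leq c(Q_k)$. Letting $k\to\infty$ in \eqref{ind} and applying \eqref{tree}, we find
$$
\E(N_\Lambda\mid\D)\leq\frac{5^{d+1}}{\En_q(w)}\leq5^{d+1}\Cp_q(\Lambda).
$$

\medskip
\emph{Property $c)$.} The first bound follows from $a)$ and the identity
\begin{equation}\label{cov}
\Cov(g(X_i),h(X_j))=\P(i\sim j)\Cov(g(X_0),h(X_0)).
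\end{equation}
For the others, martingale convergence allows us to consider only finite sets $B$ at distance at least $m$ from $0$. Let $k_0$ be the least integer with $2^{k_0}>m$. Then
\begin{equation}\label{tail}
\sum_{k\geq k_0}s_k\leq q(m).
\end{equation}
Let $\xi_k(j)$ be the mark given to the block of $\Pi_{k-1}$ containing $j$, and let $\G$ be generated by $\D$ and the $\xi_k(j)$ with $j\in B$, $k\geq1$. The classes $C$ into which $\sim$ divides $B$ are $\G$-measurable. Put $p_C=\P(0\sim C\mid\G)$, and let $X_C$ be the value of the field on $C$. Given $\G$, the $X_C$ are independent with the marginal law, and they are independent of $\Pi$. If $g(X_0)$ has mean $0$ and variance $1$, it follows that
$$
\E\big(g(X_0)\mid\G,(X_j)_{j\in B}\big)=\sum_Cp_C\,g(X_C).
$$
Taking the $L^2$ norm and then the supremum over $g$, we obtain
\begin{equation}\label{pc}
\rho\big(\sigma(X_0),\sigma(X_j;\,j\in B)\big)^2\leq\E\sum_Cp_C^2.
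\end{equation}

The marks of the blocks meeting $B$ are drawn in the same way whatever other sites these blocks contain. Hence, given $\G$, the marks of the site $0$ can be generated as follows. Draw new independent marks $u_1,u_2,\dots$ and use them up to the first level $k$ at which $u_k=\xi_k(j)$ for some $j\in B$ in the same cube of $\D_k$ as $0$. From then on, follow the marks of $j$. Such a level is at least $k_0$. If there is none, $0$ is joined to no site of $B$.

Run this procedure twice, independently given $\G$. Then $\E\sum_Cp_C^2$ is the probability that both copies join the same class. On this event their marks agree at some level $k\geq k_0$. Suppose that $k\geq k_0$ and that their marks have differed at all levels in $[k_0,k)$. The copies are then not both following the same block of $\Pi_{k-1}$. Conditionally on $\D$ and on the marks of lower levels, their marks of level $k$ are therefore independent, and they agree with probability $s_k$. By \eqref{tail},
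\begin{equation}\label{first}
\E\sum_Cp_C^2\leq q(m).
\end{equation}
Together with \eqref{pc}, this is the bound on $\rho_{1,\infty}$.

Now let $|B|\leq\tau$. Let $B'\subset B$ consist of the lexicographically first site of $B$ in each block of $\Pi_{k_0-1}$ which meets $B$. If $0$ joins $C$, then $u_k=\xi_k(j)$ for some $k\geq k_0$ and $j\in C\cap B'$. Thus $p_C\leq|C\cap B'|\,q(m)$ by \eqref{tail}. Given $\D$ and $\Pi_{k_0-1}$, two distinct sites of $B'$ are joined with probability at most $q(m)$, again by \eqref{tail}. Therefore
$$
\E\sum_Cp_C^2\leq q(m)^2\big(\tau+\tau^2q(m)\big).
$$
This is at most $2\tau q(m)^2$ if $\tau q(m)\leq1$. If $\tau q(m)>1$, the same bound follows from \eqref{first}.\fin

\noindent\textbf{Remark 5}. The proof provides explicit weights. Fix nested dyadic tilings with one cube containing $\Lambda$. Set $c(\{i\})=1$, define $c(Q)$ by equality in \eqref{rec}, and share the mass of each cube among its subcubes in proportion to $c(Q')$. The induction above shows that the resulting $w$ minimizes the energy for the kernel $K_\infty$. As $K_\infty(i,j)\leq q(|i-j|)$, inequality \eqref{tree} gives $\En_q(w)\leq5^{d+1}/\Cp_q(\Lambda)$. These weights can replace the equilibrium measure in all our statements.

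\medskip
For a profile $q$, let $q^\circ$ be the profile equal to $q(m)/2$ for $m\geq1$. Since $q^\circ\geq q/2$, the partition associated with $q^\circ$ satisfies
\begin{equation}\label{half}
\E N_\Lambda\leq2\cdot5^{d+1}\Cp_q(\Lambda).
\end{equation}

\noindent{\em Proof of Theorem \ref{T1}}. Write $n=n_\Lambda$. The equilibrium measure satisfies $\En_{r_\tau}(w)\leq2/n$, so $i)$ is Lemma \ref{L1} when $\tau\leq n$. If $\tau>n$, then \textbf{(M)} also holds with $n$ in place of $\tau$, and
$$
r_n\leq\max(r^2,1/n)\leq r_\tau+1/n.
$$
Hence $\En_{r_n}(w)\leq3/n$, and we apply Lemma \ref{L1} with $n$ in place of $\tau$.

For $ii)$, take the partition of Lemma \ref{L2} for $q=(r_\tau)^\circ$. The bound on $\E N_\Lambda$ is \eqref{half}. If $r_\tau(m)=r(m)^2$, then $\rho_{1,\tau}(m)^2\leq q(m)\leq r(m)^2$. Otherwise $\tau$ is finite, $q(m)=r(m)/(2\sqrt\tau)$ and $\rho_{1,\tau}(m)^2\leq2\tau q(m)^2\leq r(m)^2$. So \textbf{(M)} holds.\fin

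Our minimax lower bounds use Assouad's lemma in the following form (\cite{Tsy}, Theorem 2.12). Let $(P_\eps)$ be laws indexed by $\{-1,1\}^J$ whose Kullback divergence is at most $D$ whenever the indices differ in one coordinate. Then, for any estimator of $\eps$, there is an $\eps$ under which the expected number of wrong coordinates is at least $Je^{-D}/4$.

\begin{lemma}\label{L3}
Let $\Pi$ be a random partition, and let $(\mu_\eps)_{\eps\in\{-1,1\}^J}$ be laws with $\chi^2(\mu_\eps,\mu_{\eps'})\leq\chi$ whenever $\eps$ and $\eps'$ differ in one coordinate. Suppose that we observe the $\mu_\eps$-colouring of $\Pi$ on $\Lambda$, or a randomization of it which does not depend on $\eps$. Then every estimator $\widehat\eps$ satisfies
$$
\max_\eps\E_\eps\big|\{l:\widehat\eps_l\neq\eps_l\}\big|\geq\frac J4\exp(-\chi\,\E N_\Lambda).
$$
\end{lemma}

\noindent{\em Proof of Lemma \ref{L3}}. Reveal the restriction of $\Pi$ to $\Lambda$ and the values of its $N_\Lambda$ blocks. This can only increase Kullback divergences. The law of the partition does not depend on $\eps$, so the divergence becomes $\E N_\Lambda$ times the divergence between $\mu_\eps$ and $\mu_{\eps'}$. The latter is at most $\chi$, and Assouad's lemma applies.\fin

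\noindent{\em Proof of Theorem \ref{T2}}. Write $n=n_\Lambda$, $\mu g=\int g\,d\mu$, and $\V_\nu(g)$ for the variance of $g$ under $\nu$. Call $(\mu,\mu',\nu)\in\M^3$ \emph{admissible} if
$$
(\mu g-\mu'g)^2\leq\V_\nu(g)/n\qquad\textrm{for all bounded measurable }g.
$$
Let $\omega\geq0$ be the supremum of $T(\mu)-T(\mu')$ over admissible triples. It is enough to prove
\begin{equation}\label{omega}
\omega^2/\kappa\leq R^{\rm iid}(n)\leq2\omega^2\qquad\textrm{and}\qquad\omega^2/\kappa\leq R(\Lambda)\leq\kappa\,\ell_\Lambda\,\omega^2.
\end{equation}

The function
$$
\Phi(g;\mu,\mu',\nu)=\big(T(\mu)-\mu g\big)-\big(T(\mu')-\mu'g\big)+\sqrt{\V_\nu(g)/n}
$$
is convex in $g$, and it is concave and continuous on the compact convex set $\M^3$. Under these conditions, Fan's minimax theorem \cite{Fan} gives $\inf_g\sup_{\M^3}\Phi=\sup_{\M^3}\inf_g\Phi$. By homogeneity in $g$, the last infimum equals $T(\mu)-T(\mu')$ for an admissible triple and $-\infty$ otherwise. The common value is thus $\omega$. On the other hand, $\sup_{\M^3}\Phi$ is the sum of the oscillation of $T(\mu)-\mu g$ on $\M$ and of $\sup_\nu\sqrt{\V_\nu(g)/n}$. For any $\omega'>\omega$ we therefore find, after adding a constant, a bounded $g$ with
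$$
|\mu g-T(\mu)|\leq\omega'\quad\textrm{and}\quad\V_\mu(g)\leq n\omega'^2\qquad\textrm{for all }\mu\in\M.
$$
The sample mean of $g$ gives $R^{\rm iid}(n)\leq2\omega'^2$. By Theorem \ref{T1} $i)$, the estimator $\sum_iw_ig(X_i)$ gives $R(\Lambda)\leq\kappa\ell_\Lambda\omega'^2$. Letting $\omega'$ decrease to $\omega$ proves the upper bounds in \eqref{omega}.

For the lower bounds, take an admissible triple and put $\mu_1=(\mu+\nu)/2$ and $\mu_{-1}=(\mu'+\nu)/2$. Both laws belong to $\M$, and for bounded $g$,
$$
(\mu_1g-\mu_{-1}g)^2\leq\frac{\nu(g^2)}{4n}\leq\frac{\min\big(\mu_1(g^2),\mu_{-1}(g^2)\big)}{2n}.
$$
Their $\chi^2$ divergence is therefore at most $1/(2n)$ in both directions. Apply Lemma \ref{L3} with $J=1$ to the partition of Theorem \ref{T1} $ii)$. Given $\widehat T$, choose $\widehat\eps$ so that $T(\mu_{\widehat\eps})$ is nearest to $\widehat T$. A wrong choice implies an error of at least $|T(\mu)-T(\mu')|/4$, and it has probability at least $1/\kappa$ under one of the two fields. Hence $R(\Lambda)\geq\omega^2/\kappa$. The same argument for $n$ sites and the partition into singletons gives $R^{\rm iid}(n)\geq\omega^2/\kappa$.\fin

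\noindent{\em Proof of Theorem \ref{T3}}. For each $m\geq0$, the ratio $q_b(m)/b$ is continuous and nonincreasing in $b$. Hence $b\Cp_{q_b}(\Lambda)$ is continuous and nondecreasing, and $b^5\Cp_{q_b}(\Lambda)$ is continuous and strictly increasing. It tends to $0$ with $b$ and is at least $1$ at $b=1$. This gives the existence and uniqueness of $b$. The same applies to $\overline q_b$.

\medskip
\emph{Upper bounds.} If $(k-\frac12)b\leq x<(k+\frac12)b$ and $\lambda=\frac12+k-x/b$, then
$$
f_{w,b}(x)=\frac1b\sum_iw_ig_x(X_i),\qquad g_x=\lambda\ind_{I_k}+(1-\lambda)\ind_{I_{k+1}}.
$$
The function $g_x/b$ is a probability density with mean $x$, supported within $3b/2$ of $x$. By Taylor's formula, the bias is at most $9b^2/8$ in absolute value. Since $0\leq g_x\leq1$ and $\int g_x=b$, we have $\V(g_x(X_0))\leq b$ and, for $|i-j|=m\geq1$,
$$
\Cov(g_x(X_i),g_x(X_j))\leq\min\big(b\,r(m),a(m),Ab^2\big)=b\,q_b(m).
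$$
Thus, for any probability vector $w$ and any $0<b\leq1$,
\begin{equation}\label{mse}
\E\big(f_{w,b}(x)-f(x)\big)^2\leq2b^4+\En_{q_b}(w)/b.
\end{equation}
For the stated $w$ and $b$, the right side equals $3b^4$.

For the integrated loss, let $\mathcal K$ index the bins used by the polygon on $[0,1]$, so that $|\mathcal K|\leq4/b$. Convexity gives $\V(f_{w,b}(x))\leq\lambda\V(H_k)+(1-\lambda)\V(H_{k+1})$, and so
$$
\int_0^1\V(f_{w,b}(x))\,dx\leq\frac1b\sum_{i,j}w_iw_j\sum_{k\in\mathcal K}\Cov\big(\ind_{I_k}(X_i),\ind_{I_k}(X_j)\big).
$$
The inner sum is at most $1$ if $i=j$. If $|i-j|=m\geq1$, it is at most $r(m)$ and at most $4Ab$. It is also at most $4a(m)$, by Rio's device of random signs (\cite{Rio}, Chapter 1). Indeed, it is the average of $\Cov(h(X_i),h(X_j))$ over all the functions $h=\sum_{k\in\mathcal K}\pm\ind_{I_k}$, and these are bounded by $1$. The integrated risk is therefore at most $2b^4+4\En_{\overline q_b}(w)/b$, which equals $6b^4$ for the stated $w$ and $b$.

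\medskip
\emph{Lower bounds.} For the pointwise loss take $q=q_b$ and $J=1$. For the integrated loss take $q=\overline q_b$ and $J=\lfloor1/b\rfloor$. In each case let $b$ solve $b^5\Cp_q(\Lambda)=1$. The class of fields is unchanged when a constant is added to the observations, so in the first case we may assume $x=b/2$.

Let $\varphi$ be the standard normal density. It satisfies $\varphi\leq2/5$ and $|\varphi''|\leq2/5$ on $\R$, and $\varphi\geq1/5$ on $[0,1]$. Fix $\psi\in C^2(\R)$ supported in $[0,1]$ with $|\psi|\leq1$, $\int\psi=0$ and $\psi(1/2)=1$. Fix $0<c_0\leq1/10$ with $c_0\|\psi''\|_\infty\leq1/2$. Put $\delta=c_0b^2$, $\psi_l(y)=\psi(y/b-l+1)$ and
$$
f_\eps=\varphi+\delta\sum_{l=1}^J\eps_l\psi_l,\qquad\eps\in\{-1,1\}^J.
$$
These are densities bounded by $1/2$ which satisfy \textbf{(D1)}. They can be written as mixtures $f_\eps=\sum_{z=-J}^Jp_\eps(z)h_z$, where for $1\leq l\leq J$,
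\begin{align*}
p_\eps(\pm l)&=\frac b2\Big(\frac15\pm\eps_l\delta\Big),&h_{\pm l}&=\frac{1\pm\psi_l}b\,\ind_{I_l},\\
p_\eps(0)&=1-\frac{Jb}5,&h_0&=\frac{\varphi-\frac15\ind_{[0,Jb)}}{1-Jb/5}.
\end{align*}
The $h_z$ are densities bounded by $2/b$, and they do not depend on $\eps$.

Let $(Z_i)$ be the $p_\eps$-colouring of the partition of Lemma \ref{L2} for $q^\circ$. Given the partition and $(Z_i)$, draw the $X_i$ independently with densities $h_{Z_i}$. The field $(X_i)$ is stationary with marginal density $f_\eps$. For $j\neq0$, put $\pi=\P(0\sim j)\leq q(|j|)/2$. The pair $(X_0,X_j)$ has density
$$
(1-\pi)f_\eps(y)f_\eps(y')+\pi\sum_zp_\eps(z)h_z(y)h_z(y')\leq\frac14+\frac\pi b\leq\frac14+\frac A2\leq A,
$$
so \textbf{(D3)} holds. With the notation $\widetilde u(z)=\int uh_z$, we have
$$
\Cov(u(X_0),v(X_j))=\pi\Cov(\widetilde u(Z_0),\widetilde v(Z_0)).
$$
The maximal correlation of the pair is thus at most $\pi\leq r(|j|)$. If $u$ and $v$ are indicators, then $\widetilde u(Z_0)$ and $\widetilde v(Z_0)$ have variance at most $\P(Z_0\neq0)\leq Jb$. The $\alpha$-coefficient of the pair is then at most $\pi Jb$, which is at most $a(|j|)$ in both cases. Hence \textbf{(D2)} holds.

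Changing one coordinate of $\eps$ changes two values of $p_\eps$ by $b\delta$, and these values are at least $b/20$. The corresponding $\chi^2$ divergence is at most $40b\delta^2\leq b^5$. By \eqref{half}, $b^5\E N_\Lambda\leq2\cdot5^{d+1}$. Lemma \ref{L3} shows that any estimator of $\eps$ has, under some $\eps$, at least $J/\kappa$ wrong coordinates on average.

Given an estimator $\widehat f$, choose $\widehat\eps_l$ so that $\varphi+\delta\widehat\eps_l\psi_l$ is nearest to $\widehat f$, at $x$ in the first case and in $L^2(I_l)$ in the second. A wrong coordinate contributes at least $\delta^2$ to the pointwise loss and at least $\delta^2b\int\psi^2$ to the integrated loss. Since $Jb\geq1/2$ in the second case, both risks are at least $b^4/\kappa$.\fin

\noindent{\em Proof of Corollary \ref{C1}}. Here $q_b=\overline q_b=r$, and Theorem \ref{T3} gives the two minimax risks.

Put $e=\En_r(u_\Lambda)\leq1$. By \eqref{mse} with $b=e^{1/5}$, the unweighted polygon can achieve the risk $3e^{4/5}$. Conversely, colour the partition of Lemma \ref{L2} for $q=r$ with the density $\varphi(\cdot-x)$. This field belongs to the class. For any $b>0$, the density $g_x/b$ is bounded by $1/b$, so it gives mass at least $1/2$ to $\{y:|y-x|\geq b/4\}$. The absolute bias is therefore at least
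$$
\tfrac12\big(\varphi(0)-\varphi(b/4)\big)\geq\min(b,1)^2/\kappa.
$$
If $b\leq1/2$, then $\int g_x^2\geq b/2$ gives
$$
\V(g_x(X_0))\geq\varphi(3/4)\,b/2-\varphi(0)^2b^2\geq b/20.
$$
By \eqref{cov} and Lemma \ref{L2} $a)$, the variance of the polygon is then at least $e/(\kappa b)$. For every $b>0$, the risk is thus at least $e^{4/5}/\kappa$.

If $i)$ holds, then $|\Lambda|^{-1}\leq\Cp_r(\Lambda)^{-1}\leq e\leq|\Lambda|^{-1}\sum_{j\in\Z^d}r(|j|)$, which gives $ii)$ and $iii)$.

For the converse, let $D_L=\{1,\dots,L\}^d$ and $G(L)=\sum_{|j|<L}r(|j|)$. We claim that
\begin{equation}\label{cube}
\frac{L^d}{G(L)}\leq\Cp_r(D_L)\leq\frac{(4L)^d}{G(L)}.
\end{equation}
The first inequality follows by taking uniform weights. For the second, let $w$ be a probability vector on $D_L$, let $m\geq0$ and put $h=\min(m+1,L)$. Cover $D_L$ by at most $(2L/h)^d$ disjoint cubes of side $h$. The Cauchy--Schwarz inequality gives
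$$
\sum_{|i-j|\leq m}w_iw_j\geq\Big(\frac h{2L}\Big)^d\geq(4L)^{-d}\,\big|\{j:\ |j|\leq m,\ |j|<L\}\big|.
$$
Multiplying by $r(m)-r(m+1)$ and summing over $m$ yields $\En_r(w)\geq(4L)^{-d}G(L)$, as claimed.

If $i)$ fails, then $G(L)\to\infty$, and \eqref{cube} contradicts $ii)$. To contradict $iii)$, form $\Lambda$ by adding to $D_L$ a set of $L^d$ further sites, so far apart that $r(|i-j|)\leq L^{-d}$ for any two of them. Uniform weights on the new sites show that $\Cp_r(\Lambda)\geq L^d/2$. On the other hand, $u_\Lambda$ gives mass $1/2$ to $D_L$, so $\En_r(u_\Lambda)\geq\frac14(4L)^{-d}G(L)$. The ratio of the best maximal risk of the unweighted polygon to $R_x(\Lambda)$ is at least $G(L)^{4/5}/\kappa$, which is unbounded.\fin

\end{document}
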